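# Affine Invariant $k$-Nearest Neighbour Classification with Crossing Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of the Euclidean $k$-nearest neighbour ($k$-NN) classifier depend on the coordinates in which the data are recorded. In 1996 Devroye, Györfi and Lugosi proposed an affine invariant distance: the number of simplices spanned by the sample that cross the segment between two points. They expected the resulting rule to be universally consistent under a suitable way of breaking ties, and left this as an open problem. In this paper we show that it is not.

We start by defining this distance and its variant with hyperplanes in place of simplices. We prove that both rules are consistent whenever the data have a density, which removes the continuity assumption of Biau, Devroye, Dujmović and Krzyżak. We then take any dimension $d\ge2$ and any sequence $k\to\infty$ with $k/n\to0$. We construct a distribution in general position, with Bayes error zero, on which the upper limit of the error of both rules is as close to one as we wish, however ties are broken. We conclude with a two stage version of the rule that is affine invariant and universally consistent.

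# Chapter 1. An Introduction to Affine Invariant Nearest Neighbour Rules

In this chapter we describe the problem and what was known about it, and then fix our definitions.

## 1.1 An Informal Introduction

Suppose one clinic records the systolic and diastolic blood pressure of its patients, and another records the mean and the difference of these numbers. The two datasets hold the same information, yet Euclidean $k$-NN can give different diagnoses from them. A rule is *affine invariant* if its prediction is unchanged when one invertible affine map is applied to the sample and the query. To make $k$-NN affine invariant, we have to build the distance from the data.

Stone [12] proved that Euclidean $k$-NN is *universally consistent*: if $k\to\infty$ and $k/n\to0$, its error converges to the Bayes error for every distribution. Olshen [10] and Devroye [4] used coordinatewise ranks to obtain rules that are invariant under rescaling of the axes. For full affine invariance, Devroye, Györfi and Lugosi ([6], Section 11.6) suggested counting the $(d-1)$-dimensional simplices, with vertices in the sample, that lie across the segment from the query to a sample point. They posed the universal consistency of this rule as an open problem.

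The closest result that we know of is due to Biau, Devroye, Dujmović and Krzyżak [1]. They count whole hyperplanes, a quantity also used in rank tests by Oja and Paindaveine [9]. They prove consistency when the data have a density, the response is bounded, and the regression function is almost everywhere continuous. The depth based affine invariant rule of Paindaveine and Van Bever [11] is likewise proved consistent under density and continuity assumptions.

We settle the role of both assumptions, for both ways of counting. Continuity is unnecessary (Theorem 2.2.1). The density cannot be dropped, even for data in general position, so the answer to the open problem is negative (Theorem 3.4.1). Affine invariance itself is not the obstacle (Theorem 4.1).

## 1.2 The Crossing Distances

Throughout, $d\ge2$ and $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are iid in $\mathbb R^d\times[0,1]$. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. The ball $B(x,r)$ is closed and Euclidean, and $\omega_d$ is the volume of the unit ball.

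By a *simplex* we mean the convex hull of $d$ affinely independent points, and its *hyperplane* is their affine hull. A hyperplane *crosses* the segment $[x,y]$ if $x$ and $y$ lie strictly on opposite sides of it. A simplex crosses $[x,y]$ if its hyperplane does so at a point of the simplex.

**Definition 1.2.1.** The *simplex distance* $\rho_n^S(x,y)$ is the number of $d$-element sets $I\subseteq\{1,\dots,n\}$ for which the points $X_i$, $i\in I$, span a simplex that crosses $[x,y]$. The *hyperplane distance* $\rho_n^H(x,y)$ is the number of such sets for which they span a hyperplane that crosses $[x,y]$. We write $\rho_n$ for either of these *crossing distances*.

Both are affine invariant, and $\rho_n^S\le\rho_n^H$. If $\mu$ gives mass zero to every hyperplane, then the query and the sample are almost surely in general position. In that case $\rho_n(X,X_i)$ is just the number of simplices, or hyperplanes, spanned by the other sample points that meet $[X,X_i]$. Conventions about degenerate intersections therefore play no part in Theorems 2.2.1 and 3.4.1.

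We call a sequence of integers $1\le k=k_n\le n$ *admissible* if $k\to\infty$ and $k/n\to0$. The neighbours of $x$ are $k$ sample points with the smallest values of $\rho_n(x,X_i)$, and $\eta_n(x)$ is the mean of their responses. Tie breaking is *label blind* if it is a measurable function of $x$, of $X_1,\dots,X_n$ and of a random variable independent of the data.

When $Y\in\{0,1\}$, the classifier predicts 1 if $\eta_n(x)\ge1/2$. Its conditional error probability $L_n$ and the Bayes error $L^*$ satisfy ([6], Theorem 2.2)
$$0\le L_n-L^*\le2\int|\eta_n-\eta|\,d\mu. \tag{1.1}$$

We use the multiplicative Chernoff bounds in the following form. They hold for $U$-statistics because the moment generating function of a $U$-statistic of order $s$ is at most that of a mean of $\lfloor n/s\rfloor$ independent terms (Hoeffding [8], Section 5).

**Lemma 1.2.2.** *Let $\psi$ be a symmetric function of $s$ points, with values in $[0,1]$ and mean $q=\mathbb E\psi(X_1,\dots,X_s)$. Let $V$ be its average over all $s$-element subsets of the sample. Then*
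$$\mathbb P(V\ge2u)\le e^{-\lfloor n/s\rfloor u/3}\ \text{ if }q\le u,\qquad \mathbb P(V\le u/2)\le e^{-\lfloor n/s\rfloor u/8}\ \text{ if }q\ge u.$$

# Chapter 2. Consistency for Distributions with a Density

In this chapter $\mu$ has a density $f$, about which we assume nothing else. We show that a short segment at a typical query is crossed with probability proportional to its length. This confines the neighbours to a Euclidean ball holding $O(k)$ sample points, and consistency follows.

## 2.1 Counting Crossings near the Query

**Lemma 2.1.1.** *Let $H$ be the hyperplane through $X_1,\dots,X_d$. For Lebesgue almost every $x$ there is $b>0$ such that $\mathbb P(H\text{ meets }B(x,s))\le bs$ for all small $s$.*

*Proof.* Let $\sigma(A)$ be the expected $(d-1)$-dimensional volume of $H\cap A$. This is a Borel measure that is finite on bounded sets. By the differentiation theorem for such measures, $\sigma(B(x,2s))=O(s^d)$ as $s\to0$ for Lebesgue almost every $x$. If $H$ meets $B(x,s)$, then $H\cap B(x,2s)$ contains a $(d-1)$-dimensional ball of radius $s$. Hence
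$$\omega_{d-1}s^{d-1}\,\mathbb P(H\text{ meets }B(x,s))\le\sigma(B(x,2s)).\qquad\square$$

Let $e$ be one of the $2d$ signed coordinate vectors. We call a simplex an *$(e,s)$-barrier at $x$* if it crosses $[x,x+su]$ for every unit vector $u$ with $\langle u,e\rangle\ge1/\sqrt d$. Every unit vector satisfies this inequality for some $e$. So if $|y-x|\ge s$, there is an $e$ such that all $(e,s)$-barriers at $x$ cross $[x,y]$.

**Lemma 2.1.2.** *Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. There is $\beta>0$ such that, for each $e$ and all small $s$, the points $X_1,\dots,X_d$ span an $(e,s)$-barrier at $x$ with probability at least $\beta s$.*

*Proof.* We may take $x=0$ and let $e$ be the last coordinate vector. Let $a_1,\dots,a_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{d-1}$. Consider points $z_j=(y_j,t_j)\in\mathbb R^{d-1}\times\mathbb R$ with $|y_j-a_j|\le\gamma$ and $|t_j|\le\gamma$.

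For small $\gamma$, their hyperplane is the graph of $\varphi(y)=\sum_j\lambda_j(y)t_j$, where the $\lambda_j$ are barycentric coordinates with respect to $y_1,\dots,y_d$. We fix $\gamma\le1/4$, depending only on $d$, so small that
$$\lambda_j(y)\ge\frac1{2d}\ \text{ for }|y|\le\gamma,\qquad|\nabla\varphi|\le\frac1{2\sqrt d}.$$
For $s\le\gamma/(2\sqrt d)$, let $D_s$ be the set of these tuples for which $0<\varphi(0)<s/(2\sqrt d)$.

Every tuple in $D_s$ spans an $(e,s)$-barrier. Indeed, the origin lies strictly below the graph, and $su$ lies strictly above it when $\langle u,e\rangle\ge1/\sqrt d$. The crossing point lies over the ball $|y|\le\gamma$, so it belongs to the simplex.

There are constants $c_1,c_2>0$, depending only on $d$, such that for every $j$ and every measurable set $E$,
$$\operatorname{vol}(D_s)\ge c_1s,\qquad\operatorname{vol}(D_s\cap\{z_j\in E\})\le c_2s\operatorname{vol}(E\cap B(0,2)). \tag{2.1}$$
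For the first bound, take $|t_2|,\dots,|t_d|\le\gamma/(4d)$. The condition on $\varphi(0)$ then allows $t_1$ an interval of length at least $s/(2\sqrt d)$, and this interval lies in $[-\gamma,\gamma]$. For the second, integrate first over some $t_i$ with $i\ne j$, which is confined to an interval of length at most $\sqrt d\,s$.

Since $0$ is a Lebesgue point, we can fix $r>0$ so that $E=\{z\in B(0,2):f(rz)<f(0)/2\}$ has volume at most $c_1/(2dc_2)$. By (2.1), the tuples of $D_{s/r}$ with no point in $E$ have volume at least $c_1s/(2r)$. After multiplication by $r$ they span $(e,s)$-barriers. The probability in question is therefore at least $(f(0)/2)^d\,r^{d^2}c_1s/(2r)$. $\square$

**Lemma 2.1.3.** *Let $k$ be admissible and $r_n=(k/n)^{1/d}$. For $\mu$-almost every $x$ there are $A,c>0$ with the following property. For all large $n$, with probability at least $1-(2d+2)e^{-ck}$, all $k$ neighbours of $x$ lie in $B(x,Ar_n)$, however ties are broken.*

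*Proof.* Take $x$, $b$ and $\beta$ as in the last two lemmas. Define $a$ by $\omega_da^df(x)=3$, and put $A=4ab/\beta$. For large $n$ we have $\mu(B(x,ar_n))\ge2k/n$. We also have $\lfloor n/d\rfloor r_n\ge k/(2d)$, because $r_n\ge k/n$. By Lemma 1.2.2, each of the following $2d+2$ events fails with probability at most $e^{-ck}$, for some $c>0$:

1. The ball $B(x,ar_n)$ contains more than $k$ sample points.
2. Fewer than $2abr_n\binom nd$ sample hyperplanes meet this ball.
3. For a given $e$, the number of $(e,Ar_n)$-barriers at $x$ exceeds $\frac12\beta Ar_n\binom nd=2abr_n\binom nd$.

When they all hold, $\rho_n^S(x,y)>\rho_n^H(x,X_i)$ for every $y\notin B(x,Ar_n)$ and every $X_i\in B(x,ar_n)$. Since $\rho_n^S\le\rho_n^H$, no such $y$ is a neighbour under either distance. $\square$

## 2.2 Consistency without Continuity

We finish with a Lebesgue point argument of the kind used by Devroye [5] for the Euclidean rule.

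**Theorem 2.2.1.** *Suppose that $X$ has a density, $k$ is admissible and tie breaking is label blind. For either crossing distance, for $\mu$-almost every $x$ and every $\epsilon>0$, there is $c>0$ such that*
$$\mathbb P(|\eta_n(x)-\eta(x)|>\epsilon)\le(2d+5)e^{-ck}\quad\text{for all large }n.$$
*Consequently $\mathbb E\int|\eta_n-\eta|\,d\mu\to0$, and in classification $\mathbb EL_n\to L^*$. If $k/\log n\to\infty$, then $L_n\to L^*$ almost surely.*

*Proof.* Take $x$ as in Lemma 2.1.3, and also a Lebesgue point of $f$ and of $\eta f$. Let $N$ be the set of indices of the neighbours, and let $B_n=B(x,Ar_n)$. On the event of that lemma,
$$|\eta_n(x)-\eta(x)|\le\Big|\frac1k\sum_{i\in N}(Y_i-\eta(X_i))\Big|+\frac1k\sum_{i=1}^n\mathbf 1_{\{X_i\in B_n\}}|\eta(X_i)-\eta(x)|.$$
Conditionally on the sample points and the tie breaking variable, $N$ is fixed and the responses are independent. By Hoeffding's inequality, the first term exceeds $\epsilon/2$ with probability at most $2e^{-k\epsilon^2/2}$.

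The second term has mean
$$r_n^{-d}\int_{B_n}|\eta-\eta(x)|f\le r_n^{-d}\int_{B_n}\big(|\eta f-\eta(x)f(x)|+|f-f(x)|\big)\longrightarrow0.$$
Once this mean is below $\epsilon/4$, Lemma 1.2.2 shows that the term exceeds $\epsilon/2$ with probability at most $e^{-\epsilon k/12}$. This proves the inequality.

Dominated convergence and (1.1) give convergence in mean. If $k/\log n\to\infty$, the bound is summable, so $\eta_n(x)\to\eta(x)$ almost surely for $\mu$-almost every $x$. Fubini's theorem, dominated convergence and (1.1) give the last claim. $\square$

# Chapter 3. Failure of Universal Consistency

In this chapter we construct the counterexample. We arrange that most queries take their neighbours from a set of very small mass, whose pieces we call *hubs*, and we repeat this at infinitely many scales. Small sets that dominate most neighbourhoods are also the reason why $k$-NN can fail in infinite dimensional metric spaces, as in the example of Cérou and Guyader [2], which builds on work of Preiss. Our difficulty is that we are in $\mathbb R^d$ and cannot choose the distance, since the distribution generates it.

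## 3.1 A Degenerate Example

**Example 3.1.1.** In $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, let the two classes be equally likely and uniform on the unit circles of the two factors. If $x$ and $y$ lie on different circles, the functional $\langle x+y,\cdot\rangle$ attains its maximum over the support only at $x$ and $y$. Hence $\rho_n^S(x,y)=0$.

A sample point on the query's own circle, other than the two adjacent ones, is separated from the query by a chord. Together with two points of the other circle, this chord spans a crossing simplex. With probability tending to one, all but at most two neighbours therefore have the wrong label.

This example depends on the sample not being in general position. It says nothing about the plane or about the hyperplane distance. The construction below has none of these limitations.

## 3.2 Grids of Hubs and Leaves

A *cell* will consist of a hub and $M$ leaves. Each leaf can be cut off from the rest of its cell by a hyperplane. We line up many copies of the cell almost parallel to that hyperplane, so that simplices with a vertex in the other copies make this cut many times. Further rows of copies build a fence around the whole cell. We first choose the directions.

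**Lemma 3.2.1.** *Let $Q=M+d+1$, and let $\theta_1,\dots,\theta_Q$ be unit vectors, any $d$ of which are linearly independent. After reordering them and changing signs, there are vectors $v_1,\dots,v_M$ and a number $\gamma>0$ such that*
$$\langle\theta_l,v_l\rangle>0\quad(l\le M),\qquad\langle\theta_l,v_i\rangle<0\quad(l<i\le M), \tag{3.1}$$
$$\max_{l>M}\langle\theta_l,v\rangle\ge\gamma|v|\quad(v\in\mathbb R^d). \tag{3.2}$$

*Proof.* Take a directed line that meets the distinct hyperplanes $\theta_1^\perp,\dots,\theta_M^\perp$ transversally at distinct points. Number them in the order in which they are met, and choose signs so that each $\langle\theta_l,\cdot\rangle$ decreases along the line. Points $v_l$ on the line just before the $l$-th intersection satisfy (3.1).

The last $d+1$ vectors satisfy a linear relation with no zero coefficient, and we choose their signs to make all coefficients positive. For $v\ne0$, the numbers $\langle\theta_l,v\rangle$ with $l>M$ are not all zero, so one of them is positive. Compactness of the unit sphere gives (3.2). $\square$

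For the rest of this section we fix the following data:

- vectors $\theta_1,\dots,\theta_Q$ as in the conclusion of Lemma 3.2.1, and a finite set $\Theta$ of unit vectors containing them;
- a finite set $U$ of unit vectors, any $d-1$ of which are linearly independent, with subsets $F_1,\dots,F_Q$ such that $F_l$ is a basis of $\theta_l^\perp$;
- integers $m_1,\dots,m_Q\ge2$.

Cells are indexed by $t\in\prod_l\{1,\dots,m_l\}$. The *$l$-row* through $t$ consists of the indices $t-ae_l$ with $a\in\mathbb Z$, where $e_l$ is the $l$-th coordinate vector.

**Definition 3.2.2.** A *$\zeta$-simplex based at $z$* is a simplex with vertices $z',y_1,\dots,y_{d-1}$ such that:

1. $|z'-z|<\zeta$, and $|y_s-z'|>1/\zeta$ for each $s$;
2. each unit vector $u_s'=(y_s-z')/|y_s-z'|$ is within $\zeta$ of some $u_s\in U$;
3. one of its unit normals is within $\zeta$ of some $\theta\in\Theta$.

It has *type $l$* if we can take $\{u_1,\dots,u_{d-1}\}=F_l$ and $\theta=\theta_l$.

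**Lemma 3.2.3.** *There are numbers $R,\zeta>0$ and distinct points $h(t),x_1(t),\dots,x_M(t)$, the hub and the leaves of cell $t$, with the following properties. The $\zeta$-balls around the points of cell $t$ lie inside $B(h(t),R)$, and those around the points of other cells lie outside it.*

*Let $x$ be within $\zeta$ of a leaf $x_i(t)$, and let $h$ be within $\zeta$ of $h(t)$. Let $y$ be either within $\zeta$ of another leaf of cell $t$, or outside $B(h(t),R)$. Then there is an index $l$ such that:*

*(a) If a $\zeta$-simplex based at a point of cell $t'$ crosses $[x,h]$ but not $[x,y]$, then $t'=t$ or $t'$ lies in the $j$-row through $t$ for some $j<l$.*

*(b) Every $\zeta$-simplex of type $l$ based at a hub $h(t-ae_l)$, with $1\le a<t_l$, crosses $[x,y]$ but not $[x,h]$.*

*The same statements hold for the hyperplanes of these simplices.*

*Proof.* **The grid.** Let $\Sigma$ be the union of the linear spans of the subsets of $U$ with at most $d-2$ elements. It contains $0$. For each $l$, choose $b_l$ to be a combination of $F_l$ with positive coefficients, and write $b(p)=\sum_lp_lb_l$. We require, for every nonzero $p\in\mathbb Z^Q$ with all $|p_l|<m_l$, that
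$$b(p)\notin\Sigma, \tag{3.3}$$
$$\langle\theta,b(p)\rangle\ne0\ \text{ for }\theta\in\Theta,\ \text{ unless }p\in\mathbb Ze_l\text{ and }\theta=\pm\theta_l\text{ for some }l. \tag{3.4}$$

Almost every choice works, because $b_l$ ranges over an open subset of the $(d-1)$-dimensional space $\theta_l^\perp$. For (3.3), vary any $b_l$ with $p_l\ne0$. For (3.4), outside the excepted case there is an $l$ with $p_l\ne0$ and $\theta\ne\pm\theta_l$, and we vary that $b_l$. Let $3R$ be the least distance from $\Sigma$ to any of these vectors $b(p)$.

For a small $\delta>0$, put $s_l=\delta^{2(M+1-l)}$ and $\tau_l=\delta s_l$ when $l\le M$, and put $\tau_l=\delta$ when $l>M$. For $j\le M$ we then have
$$s_j\le\delta\tau_l\ \text{ if }j<l,\qquad s_j\ge\tau_l/\delta\ \text{ if }j\ge l. \tag{3.5}$$
Define
$$h(t)=\sum_lt_l(b_l-\tau_l\theta_l),\qquad x_j(t)=h(t)+s_jv_j.$$
As $\delta\to0$, all points of cell $t$ tend to $b(t)$. For small $\delta$ the points are distinct, cell $t$ lies within $R/2$ of $h(t)$, and every point $z$ of another cell satisfies
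$$\operatorname{dist}(h(t)-z,\Sigma)>2R. \tag{3.6}$$

**Hyperplanes through other cells.** Fix $t$. Let $z$ belong to a cell $t'\ne t$, let $\theta\in\Theta$, and let $H=z+\theta^\perp$. We call $H$ *$l$-aligned* if $t'$ is in the $l$-row through $t$ and $\theta=\pm\theta_l$. The *$l$-height* of a point $w$ is $\langle\theta_l,w-h(t)\rangle$. For small $\delta$ the following statements hold.

(i) If $H$ is not aligned, all of cell $t$ lies strictly on one side of $H$.

(ii) If $H$ is $l$-aligned, then $h(t)$ and the leaves $x_j(t)$ with $j<l$ lie strictly on one side of $H$.

(iii) If $l<i\le M$, the $l$-heights of $x_i(t)$, $h(t)$, $x_l(t)$ are strictly increasing in this order.

(iv) Let $z=h(t-ae_l)$ with $a\ge1$, and let $\theta=\theta_l$. If $l\le M$, then $x_l(t)$ lies strictly above $H$ and the rest of cell $t$ lies strictly below. If $l>M$, the whole cell lies strictly below $H$, and the points of $B(h(t),R)$ with $l$-height at least $\gamma R$ lie strictly above.

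Statement (i) follows from (3.4), and (iii) from (3.1). For the others, note that the hub of cell $t-ae_l$ has $l$-height $a\tau_l$, and its $j$-th leaf has $l$-height $a\tau_l+s_j\langle\theta_l,v_j\rangle$. By (3.1) and (3.5), all these heights have absolute value at least $\tau_l/2$ when $a\ne0$ and $\delta$ is small. The points named in (ii) have heights $O(\delta\tau_l)$, which proves (ii).

In (iv), $H$ has height $a\tau_l\in[\tau_l,m_l\tau_l]$. The hub and the leaves with $j<l$ have heights $O(\delta\tau_l)$, and the leaves with $j>l$ have negative heights. The leaf $x_l(t)$ has height $\langle\theta_l,v_l\rangle\tau_l/\delta$. Finally, $m_l\tau_l<\gamma R/2\le R/2$ for small $\delta$. This proves (iv), and we now fix $\delta$.

These are strict inequalities on compact sets. For small $\zeta$, they remain true when the points of the cell are moved by at most $\zeta$ and $H$ is replaced by the hyperplane of a $\zeta$-simplex based at $z$, with normal within $\zeta$ of $\theta$. Likewise, (iii) remains true for heights measured along any unit vector within $\zeta$ of $\theta_l$.

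**From hyperplanes to simplices.** Let $P$ be a $\zeta$-simplex based at a point $z$ outside cell $t$. Convex combinations of at most $d-1$ vectors of $U$ are bounded away from zero, by linear independence. So for small $\zeta$, every point of $P\cap B(h(t),R)$ has the form $z'+\sum_s\lambda_su_s'$, where $\lambda_s\ge0$ and $\sum_s\lambda_s$ is bounded independently of $\zeta$.

Such a point is not on the facet opposite $z'$, where $\sum_s\lambda_s>1/\zeta$. If it were on another facet, some $\lambda_s$ would vanish and the point would be within $O(\zeta)$ of $z+\Sigma$, contrary to (3.6). Thus the relative boundary of $P$ misses $B(h(t),R)$. The intersection of the hyperplane of $P$ with this ball is convex, so we obtain:

(v) If $P$ meets $B(h(t),R)$, then $P$ and its hyperplane coincide inside this ball.

The simplices in (b) do meet the ball. To see this, write $ab_l=\sum_s\lambda_su_s$ with $\lambda_s>0$. For small $\zeta$, the point $z'+\sum_s\lambda_su_s'$ lies in $P$ and is within $a\tau_l+O(\zeta)<R$ of $h(t)$. We fix $\zeta<R/2$ small enough for all of the above.

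**The choice of $l$.** Let $P$ be based outside cell $t$, and suppose that $P$ or its hyperplane crosses $[x,h]$. By (i) and (ii), it is $j$-aligned for some $j\le i$.

Suppose first that $y$ is near the leaf $x_l(t)$, with $l\ne i$. We use this $l$. Statement (b) follows from (iv) and (v). If $l>i$, then (a) holds because $j\le i$. If $l<i$, we must show that $P$ crosses $[x,y]$ whenever $j\ge l$. For $j>l$, the points $h$ and $y$ are on the same side of its hyperplane by (ii). For $j=l$, the point $h$ is between $x$ and $y$ in height by (iii). In both cases the hyperplane crosses $[x,y]$. If $P$ itself crosses $[x,h]$, then it crosses $[x,y]$ by (v).

Suppose now that $y$ is outside $B(h(t),R)$. Let $y_0$ be the point where $[x,y]$ leaves the ball. By (3.2), there is $l>M$ for which $y_0$ has $l$-height at least $\gamma R$. Then (a) holds because $j\le M$. By (iv) and (v), the simplices in (b) cross $[x,y_0]$, and hence $[x,y]$, but do not cross $[x,h]$. $\square$

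We call the configuration of Lemma 3.2.3 a *grid*. The lemma remains true if $\zeta$ is decreased.

## 3.3 Refining a System of Balls

We now fill the distribution with very small grids, which serve as the distant vertices for each other. The order of the choices matters. The row lengths and the sample size depend only on masses, so we can fix them before placing the grids.

A *system* is a finite family of disjoint balls of positive radius, with positive masses that add up to one. It *refines* another system if each new ball lies in an old ball, and each old mass is the sum of the new masses inside that ball. We call a finite family of vectors *generic* if their coordinates are algebraically independent over $\mathbb Q$. Generic families are dense.

**Lemma 3.3.1.** *Let $k$ be admissible, and let $N$ and $1/\epsilon$ be positive integers. Every system has a refinement by balls of radius at most $\epsilon$, some of them marked as hubs, with the following properties.*

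1. *The hubs have total mass at most $\epsilon$.*
2. *The balls meeting any one hyperplane have total mass at most $\epsilon$.*
3. *There is $n\ge N$ such that, for every $\mu$ that gives the new balls their masses, with probability at least $1-4\epsilon$ more than half of the $k_n$ neighbours of $X$ lie in hubs. This holds for both crossing distances and all ways of breaking ties.*

*Proof.* **Masses and sample size.** Put $M=16/\epsilon$ and $Q=M+d+1$. Choose $Qd$ points in the interior of each old ball, so that together they form a generic family $p_1,\dots,p_K$. We call them *sites*. Divide the mass of each old ball equally among its sites. Let $w_a$ be the mass of $p_a$, and let $w=\min_aw_a$.

Choose successively multiples $m_1,\dots,m_Q$ of $Q/\epsilon$ such that
$$\frac{\epsilon m_l}{Q}\Big(\frac w2\Big)^{d-1}>(M+16)\Big(1+\sum_{j<l}m_j\Big)+\frac3\epsilon. \tag{3.7}$$
Let $\Gamma=(M+16)\prod_lm_l$. Choose $n\ge N$ so large that, with $k=k_n$ and $\alpha=k/n$,
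$$\Gamma\alpha\le w,\qquad\Gamma^2\alpha\le1,\qquad4d\alpha\le\epsilon,\qquad2\Gamma e^{-k/64}+Ke^{-wn/8}\le\epsilon. \tag{3.8}$$

At site $p_a$ we will place $J_a=\lceil4w_a/(\Gamma\alpha)\rceil$ grids. Each of their leaves receives mass $w_a/(\Gamma J_a)$, and each hub receives 16 times as much. These masses add up to $w_a$. Leaves have mass in $[\alpha/8,\alpha/4]$, hubs have mass in $[2\alpha,4\alpha]$, and a grid has mass at most $\Gamma\alpha$. The hubs have total mass $16/(M+16)\le\epsilon$, which is property 1.

**Placing the grids.** For each grid $G$, choose a vector $\xi_G$ so that these vectors and the sites are together generic. If $G$ belongs to the site $p_a$, give it the centre $c_G=p_a+r\xi_G$.

Fix $G$ and let $r\downarrow0$. The direction from $c_G$ to another centre $c_{G'}$ converges to the direction of $p_b-p_a$ if $G'$ is at another site $p_b$. It equals the direction of $\xi_{G'}-\xi_G$ if $G'$ is at the same site. Let $U$ be the finite set of these directions. By genericity, any $d$ of them are linearly independent.

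For any $d-1$ other centres, the exterior product of their differences from $c_G$ is a polynomial in $r$. Its coefficient of $r^{d-1}$ is nonzero by genericity. The unit normal of the hyperplane through these centres and $c_G$ therefore has a limit as $r\downarrow0$. Let $\Theta$ be the finite set of these limits and their negatives.

Choose $Q$ disjoint groups of $d-1$ sites other than $p_a$. Let $F_l\subseteq U$ be the set of directions from $p_a$ to the $l$-th group, and let $\theta_l\in\Theta$ be normal to $F_l$. Any $d$ of these normals are linearly independent, again by genericity. We number the groups and choose signs as in Lemma 3.2.1. Lemma 3.2.3, with the row lengths (3.7), now gives the grid $G$.

We do this for every $G$, and let $\zeta$ be the smallest of the resulting tolerances. Fix $r$ so small that the centres are interior to their old balls, and that all the directions and normals above are less than $\zeta/2$ from their limits. These conditions are open. We may therefore move the centres slightly, and move each point of each grid by less than $\zeta/2$, so that all centres and grid points together are generic.

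The new balls have radius $\kappa'$ and are centred at the points $c_G+\kappa z$, where $z$ runs over the moved points of $G$. We take first $\kappa$ and then $\kappa'\le\epsilon$ small. The balls are then disjoint and lie in their old balls. Moreover:

(A) In the coordinates $(y-c_G)/\kappa$, each ball of $G$ lies within $\zeta$ of its original grid point, and the balls of other grids lie outside every $B(h(t),R)$. A simplex with one vertex in a ball of $G$, and its other vertices in $d-1$ distinct other grids, is a $\zeta$-simplex. It has type $l$ if those grids belong to the $d-1$ sites of the $l$-th group.

(B) A hyperplane through points of $d$ distinct balls outside $G$ misses the convex hull of the balls of $G$. No hyperplane meets $d+1$ balls.

Statement (A) follows by continuity. For (B), let $y_1,\dots,y_d$ be the centres of distinct balls that belong to $q$ grids other than $G$, and let $x=c_G+O(\kappa)$. Subtracting columns within each grid gives
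$$\det(y_1-x,\dots,y_d-x)=\kappa^{d-q}(\Delta+O(\kappa)).$$
Here $\Delta$ is the determinant of the $q$ vectors $c_{G'}-c_G$ and of $d-q$ differences of grid points. It is nonzero by genericity. The same column operations show that the centres of any $d+1$ balls are affinely independent for small $\kappa$. Both conclusions extend to the balls for small $\kappa'$. Property 2 follows from (B), since $4d\alpha\le\epsilon$.

**A typical sample.** Call a cell $t$ *good* if $t_l-1\ge\epsilon m_l/Q$ for every $l$. All but a fraction $\epsilon$ of the cells of each grid are good. With probability at least $1-2\epsilon$, the query lies in a leaf ball of a good cell. We condition on such a query $x$, in cell $t$ of the grid $G$.

By Lemma 1.2.2 and (3.8), the following counts all hold with probability at least $1-\epsilon$:

- every leaf ball of $G$ contains fewer than $k/2$ sample points;
- every hub ball of $G$ contains more than $k$;
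- every cell of $G$ contains at most $(M+16)k$;
- the grids at each site together contain at least $wn/2$.

Call a set of $d$ sample indices *exceptional* if two of its points lie in one ball, or if it has a point in $G$ and two of its points lie in one grid. The expected number of exceptional sets is at most
$$\binom nd\left[\binom d2\,4\alpha+\binom d2(\Gamma\alpha)^2+d\binom{d-1}2(\Gamma\alpha)^2\right]\le n^d(2\alpha+\Gamma^2\alpha^2)\le3kn^{d-1}.$$
By Markov's inequality, with probability at least $1-\epsilon$ there are at most $3kn^{d-1}/\epsilon$ of them. We assume from now on that all these bounds hold.

**Comparing distances.** Let $h$ be a sample point in the hub ball of cell $t$. Let $y$ be a sample point that lies neither in this ball nor in the ball containing $x$. By (A), Lemma 3.2.3 applies to $x,h,y$ and gives an index $l$.

By part (b) of that lemma, the number of sample simplices that cross $[x,y]$ but not $[x,h]$ is at least
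$$(t_l-1)\,k\Big(\frac{wn}2\Big)^{d-1}\ge\frac{\epsilon m_l}Q\Big(\frac w2\Big)^{d-1}kn^{d-1}.$$

Now consider a sample simplex that crosses $[x,h]$ but not $[x,y]$, and is not exceptional. By (B) it has a vertex in $G$. Its other vertices are then in distinct other grids, so it is a $\zeta$-simplex by (A). By part (a) of the lemma, its vertex in $G$ lies in one of at most $1+\sum_{j<l}m_j$ cells. Including the exceptional sets, the number of simplices that cross $[x,h]$ but not $[x,y]$ is at most
$$\Big[(M+16)\Big(1+\sum_{j<l}m_j\Big)+\frac3\epsilon\Big]kn^{d-1}.$$

Both counts also hold for hyperplanes. By (3.7), $\rho_n(x,y)>\rho_n(x,h)$.

There are more than $k$ choices of $h$, so $y$ is not a neighbour of $x$, however ties are broken. All the neighbours thus lie in the hub ball or in the query's own leaf ball. The latter contains fewer than $k/2$ sample points, which proves property 3. $\square$

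## 3.4 The Counterexample

We can now answer the question of Devroye, Györfi and Lugosi.

**Theorem 3.4.1.** *Let $d\ge2$, let $k$ be any admissible sequence, and let $\epsilon>0$. There is a distribution of $(X,Y)$ on $\mathbb R^d\times\{0,1\}$ such that $\mu$ has compact support, $\mu$ gives mass zero to every hyperplane, $L^*=0$, and*
$$\limsup_{n\to\infty}\mathbb EL_n\ge1-\epsilon.$$
*This holds for $k$-NN with the simplex distance and with the hyperplane distance, and for every way of breaking distance ties, even one that uses the labels. In particular, neither rule is universally consistent.*

*Proof.* Put $\epsilon_j=2^{-j}/\lceil1/\epsilon\rceil$ for $j\ge1$. Start from a single ball of mass one, and apply Lemma 3.3.1 repeatedly with $\epsilon_1,\epsilon_2,\dots$. We obtain nested systems whose radii tend to zero, and sample sizes $n_1<n_2<\cdots$.

Choose a nested sequence of balls at random, moving from each ball to one of the next balls inside it with probability proportional to mass. Let $X$ be the point common to the sequence. Its law $\mu$ has compact support and gives every ball of every system its prescribed mass. By property 2, every hyperplane has mass zero.

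Let $Y=1$ if $X$ lies in a hub ball of some system, and let $Y=0$ otherwise. The label is a Borel function of $X$, so $L^*=0$. By property 1, $\mathbb P(Y=1)\le\sum_j\epsilon_j\le\epsilon$.

Every sample point in a hub has label 1. By property 3, the rule with $n_j$ sample points predicts 1 with probability at least $1-4\epsilon_j$. Hence $\mathbb EL_{n_j}\ge1-4\epsilon_j-\epsilon$. $\square$

# Chapter 4. A Universally Consistent Two Stage Rule

In this chapter we repair the rule by limiting the points from which it may choose. Hatko ([7], Theorem 5.2.1) observed that a label blind choice of $k$ points among the $mk$ nearest in a norm, with $m$ fixed, preserves universal consistency. We apply this in a coordinate system taken from the sample, as in the transformation and retransformation method of Chakraborty and Chaudhuri [3].

We need the following consequence of Stone's lemma ([6], Lemma 5.4). Let $X_{(1)},X_{(2)},\dots$ be the sample points in order of Euclidean distance from $X$, with ties broken by index. If $k'\ge1$ and $k'/n\to0$, then
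$$\frac1{k'}\sum_{i=1}^{k'}\mathbb E|\eta(X_{(i)})-\eta(X)|\to0. \tag{4.1}$$

Fix an integer $m\ge1$. Go through $X_1,\dots,X_n$ in order, and keep each point that is outside the affine hull of its predecessors. The points kept form an affine basis of the affine hull of the sample. The *frame distance* between two points of this hull is the Euclidean distance between their vectors of barycentric coordinates.

The *two stage rule* takes as candidates the $\min(mk,n)$ sample points nearest to the query in the frame distance. Among them it selects the $k$ nearest under $\rho_n$. Ties are broken by index at both stages. If the query is outside the hull, the rule selects $X_1,\dots,X_k$.

**Theorem 4.1.** *For every $m$ and every admissible $k$, the two stage rule is affine invariant and universally consistent. Moreover, let $\pi_{m,n}$ be the probability that it selects different neighbours from $k$-NN under $\rho_n$ with ties broken by index. If $X$ has a density, then $\lim_{m\to\infty}\limsup_{n\to\infty}\pi_{m,n}=0$.*

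*Proof.* Barycentric coordinates and crossing distances are affine invariant, so the rule is too. Let $N$ be the set of selected indices. Since $N$ does not depend on the labels,
$$\mathbb E|\eta_n(X)-\eta(X)|\le k^{-1/2}+\mathbb EZ_n,\qquad Z_n=\frac1k\sum_{i\in N}|\eta(X_i)-\eta(X)|\le1.$$

Let $\Omega_j$ be the event that $X_1,\dots,X_j$ span the affine hull of the support of $\mu$. The sample is almost surely dense in the support, so $\mathbb P(\Omega_j)\to1$. Condition on $X_1,\dots,X_j$ in $\Omega_j$. For all $n\ge j$, the frame distance is then one fixed Euclidean distance on an affine space of full measure.

Each selected index greater than $j$ belongs to one of the $mk$ points of $X_{j+1},\dots,X_n$ that are nearest to $X$ in this distance. The conditional mean of $Z_n$ is therefore at most $j/k$ plus $m$ times the quantity (4.1) for these $n-j$ points, with $k'=mk$. It tends to zero. By dominated convergence, $\limsup_n\mathbb EZ_n\le1-\mathbb P(\Omega_j)$. Letting $j\to\infty$ and using (1.1) proves universal consistency.

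Now let $X$ have a density $f$. The frame is almost surely $X_1,\dots,X_{d+1}$. Let $\Lambda<\infty$ be the ratio of the largest to the smallest frame length of a Euclidean unit vector. Take $x$ and $A$ as in Lemma 2.1.3, and fix $\lambda\ge1$.

Suppose that $\Lambda\le\lambda$, that the $\rho_n$-neighbours of $x$ lie in $B(x,Ar_n)$, and that $B(x,\lambda Ar_n)$ contains at most $mk$ sample points. Then all these neighbours are candidates, and the two rules agree. If $m>2\omega_d(\lambda A)^df(x)$, the last two conditions hold with probability tending to one, by Lemmas 2.1.3 and 1.2.2.

For such $m$, the upper limit of the probability of disagreement at $x$ is at most $\mathbb P(\Lambda>\lambda)$. Since $\lambda$ is arbitrary, this upper limit tends to zero as $m\to\infty$. We integrate over $x$, using Fatou's lemma and dominated convergence. $\square$

# Chapter 5. Future Prospects

Several questions about crossing distances remain open.

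- The distribution in Theorem 3.4.1 depends on the sequence $k_n$, and the error is shown to be large along a subsequence of sample sizes. We would like to know whether it can be large at every sample size, and whether choosing $k$ on a validation set restores universal consistency.
- Our counterexample is concentrated on very small, carefully aligned pieces. We would like to find out which singular distributions are covered by the conclusion of Theorem 2.2.1. Measures of dimension greater than $d-1$ are a natural first case.
- Theorem 2.2.1 assumes a bounded response. We do not know whether a density and $\mathbb E|Y|<\infty$ suffice for consistency in $L^1$.
- Depth based neighbours [11] are also determined by the affine structure of the sample. It would be interesting to see whether grids of hubs can be built for them.
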